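\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\kl}{\mathrm{kl}}

\title{Certifying Mean Square Stability with Optimal Sample Complexity:\\ A Branching Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many transitions are needed to certify that an unknown nonlinear stochastic closed loop is mean square stable. Han et al.\ (2026) stated a finite-sample theorem for this task. We show that its hypotheses cannot hold simultaneously, and that no test can succeed under its assumptions alone. We replace those assumptions by conditions on a single transition, and certify global exponential mean square stability on $\R^n$ without a model, a mixing rate, or a known stabilizing policy. The test clones a trajectory when its energy rises and discards it at random when its energy falls. For a Lyapunov margin $\epsilon$ and error probability $\delta$, the leading term of its cost is of order $\epsilon^{-2}\log(1/\delta)$, and a lower bound matches this term up to an absolute constant. Under a coverage condition that allows degenerate noise, the leading constants match as well. In that setting, independent trajectories require a sample size exponential in $1/\epsilon$.
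\end{abstract}

\section{Introduction}

Reinforcement learning (RL) produces controllers without a model of the plant. The stability of such a controller must therefore be established from data. The difficulty is that stability concerns all initial states and an infinite horizon, whereas the data consist of finitely many transitions.

Most approaches start from Lyapunov's method. In \cite{berkenkamp}, the decrease condition is checked on a grid with a learned model. Sampled guarantees for switched linear systems are derived from homogeneity in \cite{kenanian}, and linear systems with multiplicative noise are treated in \cite{coppens}. For deterministic nonlinear systems, \cite{boffi,koochakzadeh} bound the probability that a learned certificate fails on a new trajectory, and \cite{siegelmann} verifies a recurrence condition outside a small ball using logarithmically many scales. A simulation test for the instability of Markov chains is given in \cite{mandjes}.

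Two recent papers on Markov decision processes (MDPs) are closest to ours. Building on \cite{han2020}, Han et al.\ \cite{han2026} infer mean square stability from an averaged Lyapunov inequality on $M$ trajectories of length $T$. As we explain in Section~\ref{sec:earlier}, no data set meets the conditions of their theorem. Lu and Chen \cite{lu} learn a stable, near-optimal policy on a countable state space from a simulator, with bounds that match up to logarithmic factors. They estimate the drift of a given potential at each state of a finite core, and outside the core they use a policy already known to be stabilizing. We do not consider rewards. On the other hand, our state space is continuous, and stability is not assumed on any part of it.

Our main tool is splitting, which goes back to \cite{kahn} and has been used to estimate moment growth rates \cite{delmoral,vanneste}. We use it to obtain a test with a prescribed error probability. The contributions are the following.
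\begin{enumerate}
\item From $M$ independent trajectories of length $T$, as in \cite{han2026}, we certify exponential decay of the clipped second moment used there. The cost is of order $1/\epsilon$ up to logarithms (Theorem~\ref{thm:traj}).
\item With a simulator, we certify global exponential decay of the unclipped second moment (Theorem~\ref{thm:main}). The leading term of the cost is $D\Lambda^2\epsilon^{-2}\log(1/\delta)$, where $D$ bounds the transition density and $\Lambda$ the one-step growth. This is optimal up to an absolute constant (Theorem~\ref{thm:lower}).
\item Under a coverage condition with constant $\kappa$, the optimal cost is $(2+o(1))\kappa(\Lambda-1)\epsilon^{-2}\log(1/\delta)$ (Theorems~\ref{thm:cover} and~\ref{thm:lower}). Independent trajectories are exponentially less efficient on this class (Theorem~\ref{thm:rollout}).
\end{enumerate}
To our knowledge, these are the first matching upper and lower bounds for certifying mean square stability of nonlinear systems on a continuous state space.

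Section~\ref{sec:prelim} states the problem and the assumptions. Section~\ref{sec:finite} contains the tests and the lower bounds. Section~\ref{sec:rl} turns the tests into a stopping rule for RL, and Section~\ref{sec:num} evaluates the bounds numerically.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem statement}

Consider an MDP on a Borel set $\mathcal S\subseteq\R^n$ containing the origin. Under a policy $\pi$, the closed loop is
\begin{equation}\label{eq:system}
s_{t+1}\sim P(s_t,\cdot),\qquad P(s,\cdot):=\E_{a\sim\pi(\cdot|s)}P(\cdot|s,a),\qquad t=0,1,\dots
\end{equation}
The kernel may have atoms, as an equilibrium requires. We write $\Pp_s$ and $\E_s$ for the chain started at $s$, $\mu(f)=\int f\,d\mu$, $Pf(s)=\E_sf(s_1)$, and $\TV(\mu,\mu')=\sup_X|\mu(X)-\mu'(X)|$. The norm is Euclidean, and $c(s)=\min(\|s\|^2,\bar c)$ is the clipped cost of \cite{han2026}.

\begin{definition}
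System \eqref{eq:system} is \emph{mean square stable} (MSS) if $\E_s\|s_t\|^2\to0$ for all $s$ near the origin. It is \emph{globally exponentially mean square stable} (EMSS) if, for some $C<\infty$ and $\lambda\in(0,1)$,
\[
\E_s\|s_t\|^2\le C\lambda^t\|s\|^2\quad\text{for all $s$ and $t$.}
\]
It is \emph{exponentially stable in probability} (ESP) if, for some such $C$ and $\lambda$,
\[
\Pp_s(\|s_t\|^2>C\lambda^t\|s\|^2)\le C\lambda^t\quad\text{for all $s$ and $t$.}
\]
\end{definition}

EMSS implies the other two properties. ESP implies that, from every initial state, $s_t\to0$ almost surely and $\E_sc(s_t)\to0$ exponentially. It implies MSS if the trajectories starting near the origin remain in a bounded set.

A \emph{test} observes transitions of \eqref{eq:system} and then either certifies the system or declines. With a \emph{simulator}, it may choose adaptively the state from which each transition starts. Its \emph{cost} is the number of transitions. It is \emph{$\delta$-sound} for a stability property on a class of systems if it certifies each member lacking the property with probability at most $\delta$. This is our meaning of a guarantee with confidence $1-\delta$. We take $\delta\in(0,1/4]$.

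Fix a Borel function $L$ with
\[
\alpha_1\|s\|^2\le L(s)\le\alpha_2\|s\|^2,\qquad L(bs)=b^2L(s)\quad(b>0),
\]
where $\alpha_1>0$. One may take $L(s)=\|s\|^2$, or add to it the square of a bias-free ReLU network. The system has \emph{margin} $(\epsilon,C)$ if
\begin{equation}\label{eq:margin}
\E_sL(s_t)\le C(1-\epsilon)^tL(s)\quad\text{for all $s$ and $t$.}
\end{equation}
Every EMSS system has a margin, whatever the choice of $L$. The case $C=1$ is the Lyapunov inequality $PL\le(1-\epsilon)L$. Margins will be used to show that stable systems pass our tests, and never to prove soundness.

\subsection{Sample-based stability analysis}\label{sec:earlier}

For the policy under test and an initial law $\rho$, the assumptions of \cite{han2026} are as follows.
\begin{itemize}
\item[(H)] The law $\rho$ has a density that is positive near the origin. The laws $\rho P^t$ converge to a unique stationary law $q$. For some $\gamma\in(0,1)$, $\sum_{t<T}\TV(\rho P^t,q)\le T^\gamma$ for all $T$.
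\end{itemize}
Theorem 1 of \cite{han2026} takes a function $V$ with $\alpha_1c\le V\le\alpha_2c$ and constants $\alpha_3,\epsilon>0$. It concludes MSS, with a Hoeffding-type confidence, if $M$ trajectories satisfy
\begin{equation}\label{eq:old}
T^{1-\gamma}\ge\frac{(\alpha_2+\alpha_3)\bar c}{\epsilon},\qquad
\frac1{MT}\sum_{m=1}^M\sum_{t<T}\big[V(s_{t+1,m})-V(s_{t,m})+\alpha_3c(s_{t,m})\big]\le-\epsilon.
\end{equation}
The next result shows that a sharper concentration inequality would not improve this theorem. Its second part uses a contamination argument in the manner of \cite{bahadur}.

\begin{proposition}\label{prop:old}
(a) No data satisfy \eqref{eq:old}.

(b) Let a test, possibly using a simulator, be $\delta$-sound for MSS on the class (H), with $\rho$ and $\gamma$ fixed. Then it certifies each member of the class that has an equilibrium at the origin with probability at most $\delta$.
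\end{proposition}

\begin{proof}
(a) The sum over $t$ telescopes and is at least $-\alpha_2\bar c$. The second condition thus gives $\epsilon\le\alpha_2\bar c/T$. The first gives $\epsilon\ge(\alpha_2+\alpha_3)\bar c\,T^{\gamma-1}>\alpha_2\bar c/T$.

(b) For such a member $P$, uniqueness makes $q$ the point mass at $0$. Hence $d_t:=\TV(\rho P^t,q)=1-\rho P^t(\{0\})$, which is nonincreasing. For $p\in(0,1)$, let $P'=(1-p)P+p\rho$. Its unique stationary law is $q'=\sum_{j\ge0}p(1-p)^j\rho P^j$, and
\[
\rho (P')^t-q'=(1-p)^t(\rho P^t-q'P^t).
\]
Both laws on the right give mass at least $1-d_t$ to the origin. So $\TV(\rho(P')^t,q')\le d_t$, and $P'$ satisfies (H). It is not MSS, since $\E_s\|s_t\|^2\ge p\int\|x\|^2\rho(dx)$ for $t\ge1$. By coupling, $P$ is certified within $N$ transitions with probability at most $\delta+Np$. Let $p\to0$ and then $N\to\infty$.
\end{proof}

Different assumptions are therefore necessary. Ours concern one transition at a time, and their constants are known to the test. The first is a growth bound of the kind used in \cite{lu}.

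\begin{assumption}\label{as:growth}
There is an integer $\Lambda\ge2$ such that $L(s_1)\le\Lambda L(s)$ holds $\Pp_s$-almost surely for every $s$. In particular, the origin is an equilibrium.
\end{assumption}

From now on, margins satisfy $0<\epsilon\le1/\Lambda$. Let $U_r$ be the uniform law on $\{L\le r\}$. For $b>0$, let $P^{[b]}(s,X):=P(bs,bX)$, which is the kernel of the process $s_t/b$.

\begin{assumption}\label{as:density}
$\mathcal S=\R^n$, and there is $D\ge1$ such that $P(s,X)\le D\,U_{\Lambda L(s)}(X)$ for all $s\ne0$ and all Borel sets $X\subseteq\R^n\setminus\{0\}$.
\end{assumption}

\begin{assumption}\label{as:scale}
There are $K\ge1$ and $\beta\in(0,1/4]$ such that, for all $s\neq0$,
\[
\TV\big(P^{[b]}(s,\cdot),P(s,\cdot)\big)\le
\begin{cases}KL(s)^{\beta},&b\le1,\\ KL(s)^{-\beta},&b\ge1.\end{cases}
\]
\end{assumption}

\begin{remark}
Assumption~\ref{as:scale} asks that the dynamics become scale invariant near the origin and near infinity. It imposes no continuity at intermediate scales. Assumptions~\ref{as:growth}--\ref{as:scale} allow a system to be unstable at the origin, to escape to infinity, or to be trapped in an annulus.
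\end{remark}

For degenerate noise, we use an alternative to Assumptions~\ref{as:density} and~\ref{as:scale}. It resembles the concentrability conditions of batch RL \cite{munos}. For $s\neq0$, define
\[
h_t(s):=\E_sL(s_t)/L(s),\qquad H_t:=\sup_{s\ne0}h_t(s).
\]

\begin{assumption}\label{as:cover}
For a given law $\rho$ on $\mathcal S\setminus\{0\}$ and some $\kappa\ge1$, we have $H_t\le\kappa\,\rho(h_t)$ for all sufficiently large $t$. The test need not know how large.
\end{assumption}

The constants are explicit in the following cases, whether or not the system is stable.

\begin{proposition}\label{prop:examples}
Let $L(s)=\|s\|^2$.

(a) Let $s_{t+1}=F(s_t,a_t)+\sigma\|s_t\|\xi_t$, with $\xi_t$ independent and uniform on the unit ball. Suppose that, for some matrices $G_a,G_a'$ and policies $\pi_0,\pi_\infty$ depending only on $s/\|s\|$,
\begin{gather*}
\|F(s,a)\|\le g\|s\|,\qquad\|F(s,a)-G_as\|\le K_0\|s\|^2,\qquad\|F(s,a)-G_a's\|\le K_0,\\
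\TV(\pi(\cdot|s),\pi_0(\cdot|s))\le K_0\|s\|,\qquad \TV(\pi(\cdot|s),\pi_\infty(\cdot|s))\le K_0/\|s\|.
\end{gather*}
Then Assumptions~\ref{as:growth}--\ref{as:scale} hold with any integer $\Lambda\ge\max\{2,(g+\sigma)^2\}$, $D=(\sqrt\Lambda/\sigma)^n$, $\beta=1/4$ and $K=\max\{1,2K_0(1+n/\sigma)\}$.

(b) Let $s_{t+1}=F_t(s_t)$ with i.i.d.\ random maps $F_t$. Suppose that the maps are linear, or that they are order-preserving, subadditive and positively homogeneous self-maps of $\R^n_+$. Then Assumption~\ref{as:cover} holds with $\kappa=n$ and $\rho$ uniform on the standard basis $e_1,\dots,e_n$.
\end{proposition}

\begin{proof}
(a) Assumptions~\ref{as:growth} and~\ref{as:density} follow by comparing radii and volumes. The law $P^{[b]}(s,\cdot)$ is a mixture, with weights $\pi(a|bs)$, of uniform laws on balls of radius $\sigma\|s\|$ centered at $F(bs,a)/b$. Relative to $b=1$, the centers move by at most $2K_0\|s\|^{1\pm1}$ and the weights by at most $2K_0\|s\|^{\pm1}$ in total variation. Here the upper sign applies to $b\le1$. Uniform laws on two balls of radius $r$ with centers $d$ apart are within $nd/r$ in total variation, since for $d<r$ the intersection contains a ball of radius $r-d$. The distance in Assumption~\ref{as:scale} is therefore at most $\min\{1,K\|s\|^{\pm1}\}\le K\|s\|^{\pm1/2}$.

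(b) The composition $\Phi=F_{t-1}\circ\dots\circ F_0$ is a map of the same kind, so $\|\Phi(s)\|\le\sum_i|\langle s,e_i\rangle|\,\|\Phi(e_i)\|$. The Cauchy--Schwarz inequality gives $h_t(s)\le\sum_ih_t(e_i)=n\rho(h_t)$.
\end{proof}

\section{Finite-sample stability analysis}\label{sec:finite}

We first certify ESP from independent trajectories. The unclipped second moment also depends on rare large excursions, which we control by branching. We then combine the two steps and prove the lower bounds.

\subsection{Independent trajectories}

Fix a horizon $T$ and a number $B\ge\Lambda^4$. Follow a trajectory from $s\neq0$ until $L(s_t)$ leaves the interval $(L(s)/B,\,BL(s)]$ or $t=T$. It \emph{succeeds} if $L(s_t)\le L(s)/B$ at that time, and \emph{fails} otherwise. This is a stochastic counterpart of the recurrence condition in \cite{siegelmann}. Let $w(s)$ be the probability of failure, with $w(0)=0$.

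\begin{lemma}\label{lem:blocks}
Under Assumption~\ref{as:growth}, if $p:=\sup_sPw(s)<1/3$, then the system is ESP.
\end{lemma}

\begin{proof}
Divide a trajectory into blocks. Each block consists of one transition followed by the experiment above. If the first transition ends at the origin, the block ends there and counts as a success. Let $I_i$ indicate that block $i$ fails. Its conditional mean given the earlier blocks is at most $p$.

A successful block multiplies $L$ by at most $\Lambda/B\le B^{-3/4}$. Throughout any block, $L$ is at most $\Lambda^2B\le B^{3/2}$ times its value at the start of that block. Fix $p'\in(p,1/3)$. The Azuma--Hoeffding inequality gives
\[
\Pp_s\Big(\sum_{i\le k}I_i>p'k\Big)\le e^{-2k(p'-p)^2}.
\]
By time $t$, at least $k_t=\lfloor t/(T+1)\rfloor$ blocks are complete. Outside an event of probability at most $\sum_{k\ge k_t}e^{-2k(p'-p)^2}$, we therefore have
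\[
L(s_t)\le B^{3/2-(3/4)(1-3p')k_t}L(s).
\]
Both bounds decay exponentially in $t$, with constants independent of $s$.
\end{proof}

The supremum in Lemma~\ref{lem:blocks} can be bounded by an average over a few scales. Choose an integer $J$ and define the initial law $\rho_J$ by
\begin{equation}\label{eq:J}
J\ge\frac n{2\beta}\log(12DTKB^\beta),\qquad r_j=e^{2j/n},\qquad\rho_J=\frac1{2J+1}\sum_{j=-J}^JU_{r_j}.
\end{equation}

\begin{lemma}\label{lem:scales}
Under Assumptions~\ref{as:growth}--\ref{as:scale}, $\sup_sPw(s)\le eD(2J+1)\rho_J(w)+1/6$.
\end{lemma}

\begin{proof}
The number $w(bs)$ is the failure probability from $s$ under $P^{[b]}$. The experiment uses at most $T$ transitions, each from a state with $L(s)/B<L\le BL(s)$. Put $A=TKB^\beta$. Coupling the transitions one at a time gives
\begin{equation}\label{eq:w}
|w(bs)-w(s)|\le AL(s)^{\pm\beta},
\end{equation}
with the upper sign for $b\le1$ and the lower sign for $b\ge1$.

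The volume of $\{L\le r\}$ is proportional to $r^{n/2}$. Hence $U_r\le eU_{r_j}$ for $r\in[r_{j-1},r_j]$, and
\[
U_r(L^\beta)\le r^\beta,\qquad U_r(L^{-\beta})=\frac{r^{-\beta}}{1-2\beta/n}\le2r^{-\beta}.
\]
For $r<r_{-J}$, the law $U_r$ is the image of $U_{r_{-J}}$ under $s\mapsto bs$ with $b<1$. For $r>r_J$, it is the image of $U_{r_J}$ with $b>1$. Applying \eqref{eq:w} in these two cases, we obtain for every $r>0$
\[
U_r(w)\le e\max_{|j|\le J}U_{r_j}(w)+2Ae^{-2\beta J/n}\le e(2J+1)\rho_J(w)+\frac1{6D}.
\]
Finally, $Pw(s)\le D\,U_{\Lambda L(s)}(w)$ by Assumption~\ref{as:density}.
\end{proof}

\begin{theorem}\label{thm:traj}
Let Assumptions~\ref{as:growth}--\ref{as:scale} hold. Draw $M$ independent trajectories of length $T$ from $\rho_J$, and certify if all succeed.

(i) A system that is not ESP is certified with probability at most
\begin{equation}\label{eq:conf1}
\delta_1:=\exp\Big(-\frac{M}{17D(2J+1)}\Big).
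\end{equation}

(ii) Given $(\epsilon,C,\delta)$, put $\ell=\log\frac{nDK\Lambda C}{\beta\epsilon\delta}$. There are parameters with
\[
M=O\big(nD\beta^{-1}\ell\log(1/\delta)\big),\qquad T=O(\ell/\epsilon)
\]
for which $\delta_1\le\delta$ and every system with margin $(\epsilon,C)$ is certified with probability at least $1-\delta$.
\end{theorem}

Here and below, $O(\cdot)$ hides only absolute constants.

\begin{proof}
(i) Since $e/17+1/6<1/3$, Lemmas~\ref{lem:blocks} and~\ref{lem:scales} show that a system that is not ESP has $\rho_J(w)\ge1/(17D(2J+1))$. It is certified with probability $(1-\rho_J(w))^M\le\delta_1$.

(ii) Failure requires that $L(s_t)>BL(s)$ for some $t$, or that $L(s_T)>L(s)/B$. By \eqref{eq:margin} and Markov's inequality, $w(s)\le C/(\epsilon B)+CBe^{-\epsilon T}$. This is at most $\delta/M$ for
\[
B=\max\{\Lambda^4,2MC/(\epsilon\delta)\},\qquad T=\lceil\epsilon^{-1}\log(2MCB/\delta)\rceil.
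\]
The least $J$ allowed by \eqref{eq:J} is then $O(n\beta^{-1}(\ell+\log M))$. The least $M$ with $M\ge17D(2J+1)\log(1/\delta)$ has the stated order, and $\log M=O(\ell)$.
\end{proof}

\subsection{Branching trajectories}

Fix $\zeta\in(0,1/\Lambda]$ and put
\begin{equation}\label{eq:eta}
\eta:=\frac{2\zeta}{\Lambda-1+2\zeta\Lambda}\in(0,1).
\end{equation}
A \emph{tree} starts with one particle. Independently of all others, a particle at $s\ne0$ draws one successor $s'\sim P(s,\cdot)$ and computes
\[
R=L(s')/L(s),\qquad y=(1+\zeta)R.
\]
It places $\nu$ children at $s'$, where $\nu\in\{\lfloor y\rfloor,\lceil y\rceil\}$ is random with mean $y$. Thus $\nu\le\Lambda+1$, and no particle is placed at the origin. Let $Z$ be the total number of particles, including the root. Deciding whether $Z\le N$ costs at most $\min(Z,N)$ transitions.

The ratios $R$ telescope along a line of descent, so generation $t$ has expected size $(1+\zeta)^th_t(s)$. For a system with margin $(\epsilon,C)$ and $\zeta=\epsilon/2$, this gives
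\begin{equation}\label{eq:size}
\E_sZ\le C\sum_{t\ge0}(1-\epsilon/2)^t=2C/\epsilon.
\end{equation}

The next lemma is the converse. It is a bound of Haldane's type \cite{haldane}, proved through the classical generating function recursion \cite{harris}. What we need is that it holds on any state space, without irreducibility, an eigenfunction, or a mixing rate.

\begin{lemma}\label{lem:survive}
Let Assumption~\ref{as:growth} hold, and suppose that the system is not EMSS. Then $\sup_{s\neq0}\Pp_s(Z>N)\ge\eta$ for every $N$. If Assumption~\ref{as:cover} also holds, then $\int\Pp_s(Z>N)\,\rho(ds)\ge\eta/\kappa$.
\end{lemma}

\begin{proof}
The Markov property gives $H_{t+j}\le H_tH_j$, and $H_j\le\Lambda^j$. If some $H_t$ were below one, the system would be EMSS. Hence $H_t\ge1$ for all $t$.

Let $\varphi(y,v)=\E[1-(1-v)^\nu]$ for $v\in[0,1]$. It is nondecreasing in $v$. The probability $u_t(s)$ that generation $t$ is nonempty is nonincreasing in $t$ and satisfies
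\[
u_0=1,\qquad u_{t+1}(s)=\E_s\,\varphi\big((1+\zeta)R,\,u_t(s_1)\big).
\]
Functions of $s_1$ are taken to be zero at the origin.

We first bound $\varphi$ from below. The function $\psi(y)=\E[\nu(\nu-1)]$ interpolates $k(k-1)$ linearly between integers. It is convex and vanishes at zero, so
\[
\psi((1+\zeta)R)\le\frac R\Lambda\,\psi(\Lambda+\zeta\Lambda)=R(\Lambda-1+2\zeta\Lambda)=\frac{2\zeta R}\eta.
\]
Fix $x\in(0,\eta)$ and let $\theta=1+\zeta(1-x/\eta)>1$. Since $1-(1-v)^\nu\ge\nu v-\nu(\nu-1)v^2/2$,
\begin{equation}\label{eq:linear}
\varphi((1+\zeta)R,v)\ge Rv(1+\zeta-\zeta v/\eta)\ge\theta Rv\qquad(0\le v\le x).
\end{equation}

As $\theta^tH_t\to\infty$, there are infinitely many $t$ with $\theta^tH_t=\max_{j\le t}\theta^jH_j$. Fix such a $t\ge N$ and define
\[
v_j(s)=x\,\frac{\theta^jh_j(s)}{\theta^tH_t}\in[0,x],\qquad0\le j\le t.
\]
Clearly $u_0\ge v_0$. If $u_j\ge v_j$ and $j<t$, then monotonicity and \eqref{eq:linear} give
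\[
u_{j+1}(s)\ge\theta\,\E_s[R\,v_j(s_1)]=v_{j+1}(s).
\]
By induction,
\[
\Pp_s(Z>N)\ge u_N(s)\ge u_t(s)\ge x\,h_t(s)/H_t.
\]
The right side has supremum $x$. Under Assumption~\ref{as:cover}, its $\rho$-integral is at least $x/\kappa$ if $t$ is chosen large enough. Let $x\uparrow\eta$.
\end{proof}

Under the coverage condition, this lemma already gives a certificate.

\begin{theorem}\label{thm:cover}
Let Assumptions~\ref{as:growth} and~\ref{as:cover} hold. Grow $M$ independent trees with roots drawn from $\rho$, and certify if each has at most $N$ particles.

(i) For every $N$, a system that is not EMSS is certified with probability at most $(1-\eta/\kappa)^M$.

(ii) Take $\zeta=\epsilon/2$, $M=\lceil\kappa\eta^{-1}\log(1/\delta)\rceil$ and $N=\lceil2CM/(\epsilon\delta)\rceil$. The test is $\delta$-sound for EMSS. A system with margin $(\epsilon,C)$ is certified with probability at least $1-\delta$, at an expected cost of at most
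\begin{equation}\label{eq:covercost}
\frac{2C}\epsilon\Big\lceil\frac{\kappa(\Lambda-1+\epsilon\Lambda)}\epsilon\log\frac1\delta\Big\rceil.
\end{equation}
\end{theorem}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:survive} and independence, and it gives the soundness in (ii). By \eqref{eq:size}, the expected cost is at most $2CM/\epsilon$. By Markov's inequality, some tree exceeds $N$ particles with probability at most $2CM/(\epsilon N)\le\delta$.
\end{proof}

For the systems of Proposition~\ref{prop:examples}(b) that satisfy Assumption~\ref{as:growth}, the cost is linear in the dimension.

\subsection{Global mean square stability}

We return to Assumptions~\ref{as:growth}--\ref{as:scale}, with no coverage condition. For $r>\Lambda$, divide the nonzero states into
\[
\mathcal O_-=\{0<L\le1/r\},\qquad\mathcal K=\{1/r<L<r\},\qquad\mathcal O_+=\{L\ge r\}.
\]
The system \emph{killed outside} $\mathcal O$ is obtained by replacing every successor outside $\mathcal O$ by the origin, and by sending every state outside $\mathcal O$ to the origin. It inherits Assumption~\ref{as:growth}. The following lemma shows that branching is needed only in the two outer regions. A related use of scaling limits appears in the fluid analysis of queues \cite{dai}.

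\begin{lemma}\label{lem:glue}
Let Assumption~\ref{as:growth} hold. Suppose that the system is ESP, and that the systems killed outside $\mathcal O_-$ and outside $\mathcal O_+$ are EMSS. Then the system is EMSS.
\end{lemma}

\begin{proof}
The constants $C<\infty$ and $\lambda<1$ may increase from line to line, but do not depend on states or times. Let $\tau$ be the first time at which $s_t\in\mathcal K$.

No transition leads from $\mathcal O_-$ to $\mathcal O_+$. A path avoiding $\mathcal K$ and the origin therefore lies first in $\mathcal O_+$ and then in $\mathcal O_-$, where either stretch may be empty. Sum over the time of the change, and bound the growth in that step by $\Lambda$. This gives
\begin{equation}\label{eq:avoid}
\E_s[L(s_t);\tau>t]\le C\lambda^tL(s).
\end{equation}
We claim that, for all $s$, all $x\in\mathcal K$ and all $i\ge0$,
\[
\Pp_s(\tau=i)\le C\lambda^iL(s),\qquad\Pp_x(s_i\in\mathcal K)\le C\lambda^i,\qquad\E_x[L(s_i);s_1,\dots,s_i\notin\mathcal K]\le C\lambda^i.
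\]
The first probability is at most $rL(s)$ for $i=0$, and at most $r\Lambda\,\E_s[L(s_{i-1});\tau>i-1]$ for $i\ge1$, so \eqref{eq:avoid} applies. The second bound follows from ESP, since $\mathcal K$ is bounded and bounded away from the origin. The third follows from \eqref{eq:avoid} applied at $s_1$, since $L(s_1)\le\Lambda r$.

Now decompose a path by the times $i\le j$ of its first and last visits to $\mathcal K$ in $\{0,\dots,t\}$. The Markov property gives
\[
\E_sL(s_t)\le C\lambda^tL(s)+\sum_{0\le i\le j\le t}C^3\lambda^i\lambda^{j-i}\lambda^{t-j}L(s)\le\big(C+C^3(t+1)^2\big)\lambda^tL(s).\qedhere
\]
\end{proof}

To examine the outer regions, we freeze the dynamics at the levels $r^{\pm1}$:
\[
P_\pm(s,\cdot):=P^{[b]}(s,\cdot),\qquad b=\big(r^{\pm1}/L(s)\big)^{1/2}.
\]
A sample from $P_\pm(s,\cdot)$ costs one transition: query the simulator at $bs$ and divide the answer by $b$. These kernels are scale invariant and inherit Assumptions~\ref{as:growth} and~\ref{as:density}. Assumption~\ref{as:scale}, applied at the state $bs$ with the factor $1/b$, gives
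\begin{equation}\label{eq:frozen}
\TV\big(P(s,\cdot),P_\pm(s,\cdot)\big)\le Kr^{-\beta}\qquad(s\in\mathcal O_\pm).
\end{equation}
We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:growth}--\ref{as:scale} hold. Choose positive integers $M'$ and $N$, and set
\[
N'=1+(\Lambda+1)N,\qquad r=\big(2K(N')^2/\eta\big)^{1/\beta}.
\]
Run the test of Theorem~\ref{thm:traj}. In addition, grow $M'$ independent trees for each of $P_-$ and $P_+$, with roots drawn from $U_1$. Certify if all trajectories succeed and each tree has at most $N$ particles.

(i) A system that is not EMSS is certified with probability at most
\begin{equation}\label{eq:conf2}
\max\Big\{\exp\Big(-\frac M{17D(2J+1)}\Big),\ \exp\Big(-\frac{M'\eta}{2D(\Lambda+1)}\Big)\Big\}.
\end{equation}

(ii) Given $(\epsilon,C,\delta)$, the parameters can be chosen so that the test is $\delta$-sound for EMSS and certifies every system with margin $(\epsilon,C)$ with probability at least $1-\delta$. With $\ell$ as in Theorem~\ref{thm:traj}, the expected cost on such a system is
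\begin{equation}\label{eq:maincost}
O\Big(\Big[\frac{CD\Lambda^2}{\epsilon^2}+\frac{nD\ell^2}{\beta\epsilon}\Big]\log\frac1\delta\Big).
\end{equation}
\end{theorem}

\begin{proof}
(i) Let $z_\pm(s)$ be the probability that the $P_\pm$-tree rooted at $s$ has more than $N$ particles. It is scale invariant, so its mean $\bar z_\pm$ under $U_1$ is also its mean under every $U_{r'}$.

A tree with more than $N'$ particles has a child of the root whose subtree has more than $N$. For the $P_\pm$-tree rooted at any $s$, Assumption~\ref{as:density} therefore bounds the probability of $\{Z>N'\}$ by
\[
(\Lambda+1)P_\pm z_\pm(s)\le(\Lambda+1)D\bar z_\pm.
\]
Killing outside $\mathcal O_\pm$ only removes particles. The event $\{Z>N'\}$ is decided by at most $N'$ transitions, and in a killed tree rooted in $\mathcal O_\pm$ all of them start in $\mathcal O_\pm$. Couple them using \eqref{eq:frozen}. For the system $P$ killed outside $\mathcal O_\pm$, we obtain
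\[
\sup_{s\ne0}\Pp_s(Z>N')\le(\Lambda+1)D\bar z_\pm+N'Kr^{-\beta}\le(\Lambda+1)D\bar z_\pm+\eta/2.
\]
Roots outside $\mathcal O_\pm$ have $Z=1$ and do not affect the supremum. By Lemma~\ref{lem:survive}, the killed system is EMSS whenever $\bar z_\pm<\eta/(2D(\Lambda+1))$.

Suppose that $P$ is not EMSS. Since $r>\Lambda$, Lemma~\ref{lem:glue} shows that either $P$ is not ESP, or one of $\bar z_\pm$ is at least $\eta/(2D(\Lambda+1))$. The first case gives the first term of \eqref{eq:conf2}, by Theorem~\ref{thm:traj}. The second gives the second term, by independence of the trees.

(ii) Choose the trajectory parameters by Theorem~\ref{thm:traj}(ii), with $\delta/2$ in place of $\delta$. Take
\[
\zeta=\epsilon/2,\qquad M'=\lceil2D(\Lambda+1)\eta^{-1}\log(1/\delta)\rceil,\qquad N=\lceil12CM'/(\epsilon\delta)\rceil.
\]
Soundness follows from (i).

The $P_\pm$-tree rooted at $bs$ is a scaled copy of the one rooted at $s$. Let $b\to0$ for $P_-$ and $b\to\infty$ for $P_+$. With probability tending to one, its first $\min(Z,N)$ particles then lie in $\mathcal O_\pm$. By \eqref{eq:frozen}, it can be coupled with the $P$-tree rooted at $bs$ so that the two values of $\min(Z,N+1)$ differ with probability at most $NKr^{-\beta}+o(1)$. Applying \eqref{eq:size} to the $P$-tree, we find that every $P_\pm$-tree satisfies
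\[
\E\min(Z,N+1)\le2C/\epsilon+(N+1)NKr^{-\beta}\le3C/\epsilon.
\]
Hence some tree exceeds $N$ particles with probability at most $6CM'/(\epsilon N)\le\delta/2$. The expected total cost is at most $6CM'/\epsilon+MT$. Since $1/\eta\le\Lambda/\epsilon$, this gives \eqref{eq:maincost}.
\end{proof}

\subsection{Lower bounds}

Let $n\ge2$ and $L(s)=\|s\|^2$. Call a test \emph{admissible} for a class if it stops almost surely, is $\delta$-sound for MSS, and certifies every member with margin $(\epsilon,1)$ with probability at least $1-\delta$. Let $N^*$ be the infimum, over admissible tests with a simulator, of the worst expected cost among members with that margin. The tests of Theorems~\ref{thm:cover} and~\ref{thm:main} are admissible for their classes.

Write $\kl(p,p')$ for the relative entropy between Bernoulli laws. We use the following case of \cite[Lemma 1]{kaufmann}. Suppose that an almost surely terminating procedure samples adaptively from Bernoulli sources, whose means lie in $(0,1)$ and are $p_i$ under $\Pp$ and $p_i'$ under $\Pp'$. If it uses source $i$ a total of $N_i$ times, then for every event $X$ determined at termination,
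\begin{equation}\label{eq:kcg}
\sum_i\E[N_i]\,\kl(p_i,p_i')\ge\kl\big(\Pp(X),\Pp'(X)\big).
\end{equation}

\begin{theorem}\label{thm:lower}
(a) For the class given by Assumptions~\ref{as:growth}--\ref{as:scale} with $\Lambda\ge4$,
\[
N^*\ge\frac{D\Lambda^2}{12\epsilon^2}\,\kl(1-\delta,\delta).
\]
Thus $N^*=\Theta(D\Lambda^2\epsilon^{-2}\log(1/\delta))$ whenever $n\epsilon\ell^2\le\beta\Lambda^2$, and in particular for all small $\epsilon$.

(b) For the class given by Assumptions~\ref{as:growth} and~\ref{as:cover}, with $\rho$ standard Gaussian and $\kappa$ an integer,
\[
N^*\ge\frac{\kappa\,\kl(1-\delta,\delta)}{\kl((1-\epsilon)/\Lambda,\,1/\Lambda)}.
\]
Thus, as $\epsilon,\delta\to0$ with $\Lambda$ fixed, uniformly in $n$ and $\kappa$,
\begin{equation}\label{eq:sharp}
N^*=(2+o(1))\,\frac{\kappa(\Lambda-1)}{\epsilon^2}\log\frac1\delta.
\end{equation}
\end{theorem}

\begin{proof}
Partition $\R^n\setminus\{0\}$ into $k$ cones of equal solid angle. Let $\Gamma$ be a kernel that preserves each cone and has $\Gamma L=L/p$, where $p\in(0,1)$. Consider systems that move from a state in cone $i$ according to $\Gamma$ with probability $p_i$, and to the origin otherwise. In system $P_0$, all $p_i$ equal $(1-\epsilon)p$, so it has margin $(\epsilon,1)$. System $P_i$ differs only in having $p_i=p$. It is not MSS, because $\E_sL(s_t)=L(s)$ on cone $i$.

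A query in cone $i$ amounts to one Bernoulli sample of mean $p_i$, followed by a randomization common to all these systems. Apply \eqref{eq:kcg} to $P_0$, $P_i$ and the event of certification, and sum over $i$. If all the systems belong to the class, we get
\begin{equation}\label{eq:cones}
N^*\ge k\,\frac{\kl(1-\delta,\delta)}{\kl((1-\epsilon)p,p)}.
\end{equation}

(a) Let $\Gamma(s,\cdot)$ be $U_{\Lambda L(s)}$ conditioned on the cone of $s$. Then $p=(n+2)/(n\Lambda)\le2/\Lambda\le1/2$. Take $k=\lfloor D\Lambda/2\rfloor\ge D\Lambda/3$. The systems satisfy Assumption~\ref{as:growth}. They satisfy Assumption~\ref{as:density} because $kp\le D$, and Assumption~\ref{as:scale} because they are scale invariant. Bounding relative entropy by the $\chi^2$ divergence gives
\[
\kl((1-\epsilon)p,p)\le\epsilon^2p/(1-p)\le4\epsilon^2/\Lambda,
\]
and \eqref{eq:cones} yields the lower bound. For $\delta\le1/4$, $\kl(1-\delta,\delta)$ is of order $\log(1/\delta)$. The matching upper bound is \eqref{eq:maincost} with $C=1$.

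(b) Let $\Gamma$ send $s$ to $\sqrt\Lambda\,s$, so that $p=1/\Lambda$, and take $k=\kappa$. In each system, $h_t$ is constant on each cone, and each cone has $\rho$-mass $1/\kappa$. So Assumptions~\ref{as:growth} and~\ref{as:cover} hold, and \eqref{eq:cones} applies. Finally, $\kl((1-\epsilon)/\Lambda,1/\Lambda)\sim\epsilon^2/(2(\Lambda-1))$ and $\kl(1-\delta,\delta)\sim\log(1/\delta)$. Comparison with \eqref{eq:covercost} for $C=1$ proves \eqref{eq:sharp}.
\end{proof}

The test of Theorem~\ref{thm:cover} uses the simulator only to draw roots and to restart from states it has already visited. Such restarts are known to help in other RL problems \cite{mhammedi}. Here they give an exponential saving.

\begin{theorem}\label{thm:rollout}
Consider the class given by Assumptions~\ref{as:growth} and~\ref{as:cover}, for any $\rho$. Suppose that $k:=\lfloor\log\kappa/\log\frac1{1-\epsilon}\rfloor\ge1$. An admissible test that sees only $M$ independent trajectories started from $\rho$, of any length, must have
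\[
M\ge(1-2\delta)\big(\Lambda/(1-\epsilon)\big)^k.
\]
\end{theorem}

\begin{proof}
Choose $k$ distinct rays of $\rho$-measure zero. Give the states on ray $j$ the index $j$, and all other nonzero states the index $0$. Under $P_0$, a state $s$ of index $j$ moves with probability $(1-\epsilon)/\Lambda$ to the point of norm $\sqrt\Lambda\|s\|$ on ray $\min(j+1,k)$. Otherwise it moves to the origin. Then $h_t\equiv(1-\epsilon)^t$, so $P_0$ belongs to the class and has margin $(\epsilon,1)$.

Define $P_1$ by raising this probability to $1/\Lambda$ on ray $k$. At index $j$, it has $h_t=(1-\epsilon)^{\min(t,k-j)}$. Thus $H_t=1$ and $\rho(h_t)\ge(1-\epsilon)^k\ge1/\kappa$. So $P_1$ belongs to the class and is not MSS.

Trajectories of the two systems can be coupled to agree unless they reach ray $k$, which has probability $((1-\epsilon)/\Lambda)^k$. The two certification probabilities must differ by at least $1-2\delta$. A union bound over the $M$ trajectories completes the proof.
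\end{proof}

\section{Reinforcement learning with probabilistic stability guarantee}\label{sec:rl}

The tests provide a stopping rule for any learning method, including the policy gradient method of \cite{han2026}. In round $k=1,2,\dots$, proceed as follows.
\begin{enumerate}
\item Obtain a policy $\pi_k$ and a function $L_k$ from the learner, using any earlier data.
\item On fresh transitions, run the test of Theorem~\ref{thm:cover}(ii) or Theorem~\ref{thm:main}(ii) with $\epsilon_k=\min\{1/k,1/\Lambda\}$, $C_k=k$ and $\delta_k=\delta/(k(k+1))$.
\item Return $\pi_k$ if the test certifies it.
\end{enumerate}

\begin{corollary}
Suppose that every pair $(\pi_k,L_k)$ satisfies the assumptions of the test used, with known constants. The probability of returning a policy that is not EMSS is at most $\delta$. Moreover, almost surely only finitely many rounds reject a pair with margin $(\epsilon_k,C_k)$. In particular, if the learner settles on a fixed $L$ and an EMSS policy, the procedure stops almost surely.
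\end{corollary}

\begin{proof}
Given the past, each of the two kinds of error has probability at most $\delta_k$ in round $k$, and $\sum_k\delta_k=\delta$. Apply the union bound to the first kind and the Borel--Cantelli lemma to the second. A fixed EMSS system has margin $(\epsilon_k,C_k)$ for all large $k$.
\end{proof}

\section{Numerical results}\label{sec:num}

Table~\ref{tab} evaluates the bounds for the coverage class with $\Lambda=2$, $\kappa=4$, $C=1$ and $\delta=0.01$. The entries are computed from the formulas above, and no simulation is involved. At $\epsilon=0.01$, the expected cost of the branching test is within $5\%$ of the optimum $N^*$.

\begin{table}[ht]
\centering
\caption{Cost of certifying mean square stability with $99\%$ confidence.}\label{tab}
\begin{tabular}{lcc}
\toprule
&$\epsilon=0.1$&$\epsilon=0.01$\\
\midrule
Branching test, transitions (Theorem~\ref{thm:cover})&$\le4.44\times10^3$&$\le3.76\times10^5$\\
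Any test, transitions (Theorem~\ref{thm:lower})&$\ge3.59\times10^3$&$\ge3.60\times10^5$\\
Any test without restarts, trajectories (Theorem~\ref{thm:rollout})&$\ge3.1\times10^4$&$\ge6.7\times10^{41}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and discussion}

Finitely many transitions suffice to certify global exponential mean square stability of an unknown nonlinear system. For small Lyapunov margins, we found the optimal cost up to an absolute constant under one-step conditions on the kernel, and with its leading constant under a coverage condition. Our assumptions differ from those of \cite{han2026}, as Proposition~\ref{prop:old} shows they must.

The results have limits. The noise must vanish at the origin, and the constants in the assumptions must be known. The density bound $D$ can be exponential in the dimension, although Theorem~\ref{thm:lower} shows that the linear dependence on $D$ is unavoidable for this class. Optimality is proved for $C=1$, and we have not determined the best dependence on a larger $C$. Finally, Theorem~\ref{thm:rollout} concerns the coverage class. We do not know whether independent trajectories can certify EMSS at polynomial cost under Assumptions~\ref{as:growth}--\ref{as:scale}.

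\end{document}
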